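\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\KK}{\mathbb K}
\newcommand{\sF}{\mathsf F}
\newcommand{\sG}{\mathsf G}
\newcommand{\cF}{\mathcal F}
\newcommand{\cO}{\mathcal O}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{One Generic Jet Determines the Behavior of a Recurrent Neural Net}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when matching finitely many output derivatives at time zero forces two continuous-time tanh recurrent nets with $n$ neurons to agree on all inputs and at all times. We prove that one experiment is enough. If the first $O(n^2)$ derivatives of a smooth probing input avoid a fixed hypersurface, then the sup-norm distance between any two nets, over all bounded inputs and any finite horizon $T$, is at most a constant times the distance between their output jets of order $2^{O(n^2\log n)}$. The weights only need to be bounded. With $O(n^2)$ experiments, $2n+1$ generic derivatives per input suffice. For random polynomial or trigonometric probing, the constant is $\exp(2^{\mathrm{poly}(n)}(1+T))$. This constant and the order of the jets are optimal up to the polynomial in the exponent. It follows that regression on jets of a fixed order learns a net from $N$ noisy experiments at the rate $N^{-1/2}$, uniformly over bounded test inputs and with no Taylor remainder in the bound.
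\end{abstract}

\section{Introduction}

We study the identification of a continuous-time recurrent neural net (RNN) from \textit{jets}, that is, from finitely many derivatives of its inputs and outputs at the initial time. The accuracy of a learned model is measured in the sup norm, over a whole time interval and over all bounded inputs.

Learning from jets was proposed by \citet{Sontag98}, who bounded the number of experiments needed to predict the output jet of a new random input. Its attraction is that the jets are explicit functions of the weights, so that training is an ordinary regression. \citet{HRS21} asked what a good fit of the jets says about the output on an interval $[0,T]$. Their risk bound contains the Taylor remainder of the output, and they point out that this term need not tend to zero as more derivatives are matched. Analyses based on signatures or Chen--Fliess series meet the same obstacle, and assume small weights or a short horizon \citep{Fermanian21,HR24}.

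We show that the obstacle disappears when one compares two nets with each other. The Taylor series of their difference may still diverge, but the difference is bounded by a multiple of finitely many of its Taylor coefficients. Moreover, the coefficients obtained from a single generic input control the response to every other input.

Some qualitative statements of this kind are classical. \citet{Sussmann79} proved that a generic smooth input distinguishes all distinguishable states of an analytic system; see also \citet{SontagWang08}. \citet{Sontag02} proved that, for a system with $q$ parameters, $2q+1$ generic experiments from an analytic family are as informative as the whole family. Recently, \citet{Boulle26} showed that if one input identifies the coefficients of an analytic system, then almost every input does. \citet{AlbertiniSontag93} showed that the input/output (i/o) map of a nondegenerate RNN determines its weights up to symmetry. These uniqueness theorems do not say how many derivatives must be matched, or how an error in the jets propagates. We answer both questions uniformly over all bounded weights, including degenerate ones, near which a \L ojasiewicz inequality would give only an unspecified H\"older exponent.

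The closest quantitative results concern zeros of polynomials along trajectories of polynomial vector fields. \citet{Gabrielov95} and \citet{Binyamini16} bound orders of vanishing; see \citet{BinyaminiSalant26} for recent zero estimates. \citet{NovikovYakovenko99} bound the length of the chain of ideals generated by Lie derivatives, with a bound that is doubly exponential in the dimension. We take from \citet{FrancoiseYomdin97} the idea of controlling an analytic family through the ideal of its Taylor coefficients, and from \citet{HRT99} the idea of passing to the integral closure. Our proof adds three ingredients, all valid for general polynomial control systems. The first is a singly exponential bound for the stabilization of that integral closure. The second is an effective Schwarz lemma for ideals. The third is an excitation lemma: the inputs that nearly annihilate the output of a nonzero system with $r$ states, or of a rescaled limit of such systems, have low-order jets in a set of dimension less than $r$.

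Section~\ref{sec:problem} sets up the problem. Section~\ref{sec:results} states the main inequality, its consequences for learning, and the lower bounds, and lists some open questions. The three ingredients are proved in Section~\ref{sec:lemmas}, and the theorems in Sections~\ref{sec:pf_main}--\ref{sec:pf_lower}.

\section{Problem formulation}\label{sec:problem}

As in \citet{HRS21}, a \textit{system} is any map $\sF:C([0,T])\to C([0,T])$. We compare two systems by
\begin{align*}
\|\sF-\sG\|_{R,T}:=\sup_{\|u\|_\infty\le R}\ \sup_{0\le t\le T}|\sF u(t)-\sG u(t)|.
\end{align*}
This distance dominates the risk $\mathbf E\|\sF u-\sG u\|_\infty$ under every distribution on inputs bounded by $R$. The test inputs in the supremum need no common modulus of continuity, and need not resemble the inputs used for training. We call the latter \textit{probing inputs}.

\begin{assumption}\label{as:probe}
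The probing inputs $u^1,\dots,u^N$ are $C^\infty$ and vanish at $t=0$.
\end{assumption}

Two examples, each with $m$ coefficients drawn independently and uniformly from $[0,1]$, are:
\begin{itemize}
\item random polynomials
\begin{align}\label{eq:poly}
u(t)=\sum_{j=1}^m\alpha_jt^j;
\end{align}
\item random trigonometric polynomials, for even $m$,
\begin{align}\label{eq:trig}
u(t)=\sum_{j=1}^{m/2}\big(\alpha_{2j-1}\sin jt+\alpha_{2j}(1-\cos jt)\big).
\end{align}
\end{itemize}
The learner sees the probing inputs and finitely many derivatives of the responses at $t=0$, possibly with errors. It must return a net $\hat\sF$ for which $\|\hat\sF-\sF\|_{R,T}$ is small. Throughout, $|\cdot|$ is the Euclidean norm, $\|A\|$ is the spectral norm, and the constants in $O(\cdot)$ are absolute.

\section{The learning procedure and its performance}\label{sec:results}

\paragraph{Recurrent neural nets.} A net with $n$ neurons is a system
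\begin{align}\label{eq:rnn}
\dot x=\sigma(Ax+bu),\qquad x(0)=\xi,\qquad y=c^\top x,
\end{align}
where $x\in\R^n$ and $\sigma=\tanh$ acts on each coordinate. We use the model class of \citet{HRS21}: $\cF(M)$ consists of the i/o maps of all such nets with $\|A\|,|b|,|c|,|\xi|\le M$. We always take $M,R\ge2$. The following numbers depend only on $n$:
\begin{align}\label{eq:nu}
\ell:=2n^2+6n+1,\qquad \nu:=(4\ell+4)^{\ell+1}=2^{O(n^2\log 2n)}.
\end{align}

\paragraph{Jets.} We identify the $k$-jet of a function with its vector of Taylor coefficients, $J^k_0y:=(y^{(j)}(0)/j!)_{j=0}^k$. The mismatch of two nets on the probing inputs is
\begin{align*}
d_k(\sF,\sG):=\Big(\sum_{i=1}^N\big|J^k_0\sF u^i-J^k_0\sG u^i\big|^2\Big)^{1/2}.
\end{align*}
Our main result bounds the distance between two nets by this mismatch.

\begin{theorem}\label{thm:main}
Suppose that
\begin{align}\label{eq:count}
N(m-2n)\ge 2n^2+6n+2,
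\end{align}
and let $k=m\nu$. There is a proper algebraic subset $Z\subset\R^{Nm}$, depending only on $n,N,m$, with the following property. Let the probing inputs satisfy Assumption~\ref{as:probe} and
\begin{align*}
\big((u^i)^{(j)}(0)\big)_{1\le i\le N,\ 1\le j\le m}\notin Z.
\end{align*}
Then for each $M$ there is $K<\infty$ such that, for all $\sF,\sG\in\cF(M)$, all $R$, and all $T>0$,
\begin{align}\label{eq:main}
\|\sF-\sG\|_{R,T}\le K\,C_{M,R,T}\;d_k(\sF,\sG),\qquad C_{M,R,T}:=e^{\Lambda_n(M^2+MT+\log R)},
\end{align}
where $\Lambda_n=2^{O(n^{10}\log 2n)}$ depends only on $n$. In addition:
\begin{enumerate}
\item[(a)] If the probing inputs are independent copies of \eqref{eq:poly} or of \eqref{eq:trig}, then with probability at least $1-\delta$ one can take $\log K\le 2^{(mN)^{O(1)}}\log(M/\delta)$.
\item[(b)] There is $\tau>0$, depending on $n$, $m$, $M$ and the probing inputs, such that for any distinct times $t_0,\dots,t_k\in[0,\tau]$, inequality \eqref{eq:main} holds with $2K$ in place of $K$ when each $J^k_0y$ is replaced by the vector of divided differences $(y[t_0,\dots,t_j])_{j=0}^k$.
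\end{enumerate}
\end{theorem}

Condition \eqref{eq:count} allows a single experiment with $m=2n^2+8n+2$, or $2n^2+6n+2$ experiments with $m=2n+1$. Only the first $m$ derivatives of the probing inputs must be generic. The exponentially many higher derivatives that enter $d_k$ are arbitrary, and may be chosen by an adversary who knows the first $m$. The same probing inputs work for all pairs of nets, and the order $k$ does not depend on the horizon, the weights, or the desired accuracy. In particular, two nets with $d_k=0$ have the same i/o map, however large their weights are. Part (b) allows output samples at nonuniform times to be used in place of derivatives.

\paragraph{The learning procedure.} Given measurements $z^1,\dots,z^N\in\R^{k+1}$ of the output jets, we use least squares:
\begin{align}\label{eq:erm}
\hat\sF\in\argmin_{\sG\in\cF(M)}\mathcal E(\sG),\qquad \mathcal E(\sG):=\Big(\sum_{i=1}^N\big|J^k_0\sG u^i-z^i\big|^2\Big)^{1/2}.
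\end{align}
The procedure does not integrate \eqref{eq:rnn}, and it does not depend on $R$ or $T$.

\begin{theorem}\label{thm:learn}
\begin{enumerate}
\item[(a)] Under the hypotheses of Theorem~\ref{thm:main}, for any system $\sF$ and any measurements,
\begin{align*}
\|\hat\sF-\sF\|_{R,T}\le\inf_{\sG\in\cF(M)}\Big\{\|\sG-\sF\|_{R,T}+2KC_{M,R,T}\,\mathcal E(\sG)\Big\}.
\end{align*}
\item[(b)] Let $k=(2n+1)\nu$. Let the probing inputs satisfy Assumption~\ref{as:probe} and be i.i.d.\ with a law $\mu$ under which $J^k_0u$ is bounded and $(u'(0),\dots,u^{(2n+1)}(0))$ has a density. Let $\sF\in\cF(M)$ and $z^i=J^k_0\sF u^i+\eps^i$, where, given the inputs, the errors $\eps^i$ are independent and centered, with $|\eps^i|\le\varsigma$. There is $K'=K'(n,M,\mu)$ such that, if $N\ge K'\log(2/\delta)$, then with probability at least $1-\delta$,
\begin{align*}
\|\hat\sF-\sF\|_{R,T}\le K'C_{M,R,T}\,\varsigma\sqrt{\frac{\log(2/\delta)}{N}}\qquad\text{for all $R$ and $T$.}
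\end{align*}
\end{enumerate}
\end{theorem}

The density hypothesis in (b) is a persistence of excitation condition. As in linear identification, it involves only the inputs, and its order is linear in the state dimension. The next theorem shows that this order, the exponential size of $k$, and the doubly exponential constant are all necessary.

\begin{theorem}\label{thm:lower}
Let $M\ge5$, $T\ge1$, and $q=\lfloor(n-1)/2\rfloor$. Suppose that, for some $k$, some finite set of probing inputs, and some $C<\infty$, we have $\|\sF-\sG\|_{R,T}\le C\,d_k(\sF,\sG)$ for all $\sF,\sG\in\cF(M)$. Then
\begin{align*}
k\ge\frac{3^q-1}{2}\qquad\text{and}\qquad C\ge\exp\Big(\frac{3^qM(T-1)}{2}\Big).
\end{align*}
If the probing inputs are polynomials of degree at most $m$, then also $m\ge n/7$.
\end{theorem}

Unlike the bound of \citet{HRS21}, Theorem~\ref{thm:learn} needs smooth and sufficiently rich training inputs. In return it has no truncation term, and it holds away from the training distribution. Several questions remain open. There is a polynomial gap between the exponents in Theorems~\ref{thm:main} and \ref{thm:lower}. For probing inputs other than \eqref{eq:poly} and \eqref{eq:trig}, we prove that $K$ is finite but do not estimate it, and we do not estimate $K'$ or $\tau$. We also make no claim about the cost of solving the nonconvex problem \eqref{eq:erm}.

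\section{Proofs}

\subsection{Technical lemmas}\label{sec:lemmas}

Consider a control system on $\CC^\ell$ with a scalar control $a$,
\begin{align}\label{eq:sys}
\dot p=f_0(p)+a(t)f_1(p),\qquad y=h(p),
\end{align}
where $f_0,f_1,h$ are polynomial of degree at most $d$ and $h$ is not constant. Suppose that only $r$ of the coordinates move; the others are parameters, and the corresponding components of $f_0,f_1$ are zero. Let $D_i$ be the Lie derivative along $f_i$. For a word $w=i_1\cdots i_j$ in the letters $0,1$, of length $|w|=j$, define
\begin{align*}
\gamma_w:=D_{i_1}\cdots D_{i_j}h,\qquad G_j(p):=\max_{|w|\le j}|\gamma_w(p)|,\qquad \nu:=(d(\ell+1))^{\ell+1}.
\end{align*}

A pair of nets $\sF,\sG$, with weights $(A,b,c,\xi)$ and $(\tilde A,\tilde b,\tilde c,\tilde\xi)$, gives such a system. Let $u$ be $C^1$ with $u(0)=0$, and put $a=\dot u$, $s=\sigma(Ax+bu)$, $\tilde s=\sigma(\tilde A\tilde x+\tilde bu)$, and $y=\sF u-\sG u$. Then
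\begin{align}\label{eq:lift}
\dot s_i=(1-s_i^2)\big((As)_i+b_ia\big),\qquad \dot{\tilde s}_i=(1-\tilde s_i^2)\big((\tilde A\tilde s)_i+\tilde b_ia\big),\qquad \dot y=c^\top s-\tilde c^\top\tilde s.
\end{align}
Here $p=(A,b,c,s,\tilde A,\tilde b,\tilde c,\tilde s,y)$, $h(p)=y$, $d=4$, and $r=2n+1$, so $\ell$ and $\nu$ agree with \eqref{eq:nu}. The coefficients are integers. The initial point, denoted by $p(\sF,\sG)$, has $s=\sigma(A\xi)$, $\tilde s=\sigma(\tilde A\tilde\xi)$, and $y=c^\top\xi-\tilde c^\top\tilde\xi$. It does not depend on $u$, and its norm is at most $5nM^2$.

The first lemma uses three facts from algebra. The \textit{Rees valuations} of a nonzero proper ideal $I$ of a complex polynomial ring are the orders of vanishing along the components of the exceptional divisor of the normalized blow-up of $I$. We write $V(I)=\min_{g\in I}V(g)$.
\begin{enumerate}
\item[(F1)] A polynomial $g$ is integral over $I$ if and only if $V(g)\ge V(I)$ for every Rees valuation $V$ of $I$ \citep[Ch.~10]{HunekeSwanson06}. In that case, the equation of integral dependence shows that on every bounded set $|g|$ is at most a constant times the maximum modulus of a finite set of generators of $I$.
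\item[(F2)] If $I$ is generated by polynomials of degree at most $\Delta$ in $q$ variables, then $V(I)\le\Delta^q$ for each of its Rees valuations \citep[Prop.~3.1, applied to $\cO(\Delta)$ on $\mathbb P^q$]{EinLazarsfeld99}.
\item[(F3)] A derivation of a Noetherian domain containing $\mathbb Q$ preserves the normalization of that domain \citep{Seidenberg66}.
\end{enumerate}

\begin{lemma}\label{lm:words}
For every $j$ and every bounded subset of $\CC^\ell$, there is $C$ such that $G_j\le CG_\nu$ on that subset.
\end{lemma}

\begin{proof}
Add a variable $z$. In $S=\CC[p,z]$, put $\tilde D_i=zD_i$ and $g_w=z^{|w|}\gamma_w$, so that $\tilde D_ig_w=g_{iw}$. Let $I$ be the ideal generated by all the $g_w$, and $I'$ the ideal generated by those with $|w|\le\ell$. Both are proper, since they reduce to $(h)$ at $z=0$. We claim that every Rees valuation $V$ of $I$ is a Rees valuation of $I'$, with $V(I)=V(I')$.

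Choose $g\in I$ with $V(g)=V(I)\ge1$. The valuation ring $\cO$ of $V$ is a localization of the normalization of $S[I/g]$. Since $\tilde D_iI\subset I$, the quotient rule shows that $\tilde D_i$ preserves $S[I/g]$, and by (F3) it preserves $\cO$. Write $g$ as a unit times $\pi^{V(g)}$, where $\pi$ is a uniformizer. From $\tilde D_ig/g\in\cO$ we get $\tilde D_i\pi/\pi\in\cO$. Hence $V(\tilde D_if)\ge V(f)$ for every rational function $f$. In particular, $V(I)=V(I')=V(h)$, so we may take $g=h$. Also, each $\tilde D_i$ induces a derivation of the residue field $\KK$ of $\cO$.

Let $\KK_j\subset\KK$ be the field generated over $\CC$ by the residues of $p$, $z$, and $g_w/h$ for $|w|\le j$. The field $\KK$ has transcendence degree $\ell$ and is algebraic over $\bigcup_j\KK_j$. We have
\begin{align}\label{eq:quot}
\tilde D_i\Big(\frac{g_w}{h}\Big)=\frac{g_{iw}}{h}-\frac{g_w}{h}\,\frac{g_i}{h},
\end{align}
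so $\tilde D_i\KK_j\subset\KK_{j+1}$. If $\KK_{j+1}$ is algebraic over $\KK_j$, then the algebraic closure of $\KK_j$ in $\KK$ is stable under both derivations, and by \eqref{eq:quot} it contains all the later fields. Thus the transcendence degree of $\KK_j$ increases strictly until it reaches $\ell$, and so $\KK_\ell$ has transcendence degree $\ell$. It follows that the center of $V$ on the normalization of $S[I'/h]$ is a prime of height one containing $h$. This proves the claim.

Since $\deg g_w\le d(|w|+1)$, (F2) gives $V(I)\le\nu$. Now consider $z^\nu\gamma_w$ for any word $w$. If $V(z)\ge1$, then $V(z^\nu\gamma_w)\ge\nu\ge V(I)$. If $V(z)=0$, then $V(z^\nu\gamma_w)=V(g_w)\ge V(I)$. So $z^\nu\gamma_w$ is integral over $I$. We may assume that $j$ is so large that the $g_w$ with $|w|\le j$ generate $I$. By (F1), there is $C\ge1$ such that
\begin{align*}
z^\nu G_j(p)\le C\max_{|w|\le j}z^{|w|}|\gamma_w(p)|\le C\big(G_\nu(p)+z^{\nu+1}G_j(p)\big)
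\end{align*}
for $p$ in the bounded set and $0\le z\le1$. Take $z=1/(2C)$ and absorb the last term.
\end{proof}

The constant in Lemma~\ref{lm:words} is not explicit. The next lemma replaces an unspecified constant of this kind by an explicit one.

\begin{lemma}\label{lm:schwarz}
Let $\Delta,B\ge2$ be integers, and let $g_1,\dots,g_q\in\Z[p_1,\dots,p_\ell]$ have degree at most $\Delta$ and coefficients of modulus at most $B$. Let $U\subset\CC^\ell$ be the open ball of radius $1/B$ about a point $p^0$ with $|p^0|\le B$. If $f$ is holomorphic on $U$, and $|f|\le C\max_j|g_j|$ on $U$ for some $C<\infty$, then
\begin{align*}
|f(p^0)|\le B^{\Delta^{O(\ell^4)}}\,\sup_U|f|\;\max_j|g_j(p^0)|.
\end{align*}
\end{lemma}

\begin{proof}
We may assume that the $g_j$ do not all vanish at $p^0$. We first reduce their number to $\ell+1$. Passing to a subfamily that is a basis of their span, we have $q\le(\Delta+1)^\ell$. The closure $Y\subset\mathbb P^{q-1}$ of the image of $[g_1:\dots:g_q]$ has dimension at most $\ell$ and, by B\'ezout's theorem, degree at most $\Delta^\ell$. So each linear section of $Y$ has at most $\Delta^\ell$ components. A point of $\mathbb P^{q-1}$ lies on at most $q-1$ of the hyperplanes $\sum_j\lambda^{j-1}x_j=0$. We can therefore choose $\ell+1$ such hyperplanes in turn, with $\lambda\in\{1,\dots,q\Delta^\ell\}$, each containing no component of the preceding section. Their intersection misses $Y$. Let $\hat g_0,\dots,\hat g_\ell$ be the corresponding combinations of the $g_j$. Their coefficients have bit size $\Delta^{O(\ell)}\log B$. By compactness of $Y$, for some $C'$ we have, on all of $\CC^\ell$,
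\begin{align}\label{eq:reduce}
\max_j|g_j|\le C'\max_i|\hat g_i|,\qquad \max_i|\hat g_i|\le 2^{\Delta^{O(\ell)}}\max_j|g_j|.
\end{align}
Number the $\hat g_i$ so that $|\hat g_0(p^0)|$ is the largest. Let
\begin{align*}
X^\circ=\{(p,\omega)\in\CC^{2\ell}:\ \hat g_0(p)\ne0,\ \ \omega_i\hat g_0(p)=\hat g_i(p)\text{ for }1\le i\le\ell\}.
\end{align*}
Its closure $X$ is an irreducible variety of dimension $\ell$, and $X\setminus X^\circ=X\cap\{\hat g_0=0\}$ has dimension at most $\ell-1$. The point $\zeta^0\in X^\circ$ over $p^0$ satisfies $|\zeta^0|\le B+\ell$.

Call $\eta>0$ \textit{admissible} if, for every $\zeta\in X^\circ$ with $|\zeta|\le B+\ell$, there are a complex $(\ell-1)\times2\ell$ matrix $L$ and a radius $0<\rho<1/B-\eta$ such that
\begin{align}\label{eq:shell}
\zeta'\in X^\circ,\quad L(\zeta'-\zeta)=0,\quad \rho\le|\zeta'-\zeta|\le\rho+\eta\quad\Longrightarrow\quad|\hat g_0(\zeta')|\ge\eta.
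\end{align}
Admissible numbers exist. Indeed, given $\zeta^*\in X$, a generic affine space $L(\zeta'-\zeta^*)=0$ meets $X\setminus X^\circ$ in a finite set. Choose $0<\rho<1/B$ so that no point of this set is at distance $\rho$ from $\zeta^*$. Then \eqref{eq:shell} holds for all small $\eta$ and all $\zeta$ near $\zeta^*$, because a sequence of counterexamples would accumulate at such a point. Finitely many of these neighborhoods cover the compact set $X\cap\{|\zeta|\le B+\ell\}$.

The admissible numbers thus form an interval with endpoints $0$ and $\eta^*\in(0,1/B]$. It is defined by a first-order formula over $\R$ with three blocks of quantifiers, of sizes $O(\ell)$, $O(\ell^2)$, and $O(\ell)$. The polynomials in the formula have degree $O(\Delta)$ and integer coefficients of bit size $\Delta^{O(\ell)}\log B$. We use effective quantifier elimination \citep[Thm.~14.16]{BPR06}: a formula with blocks of sizes $k_1,\dots,k_j$, with $k_0$ free variables, and with integer polynomials of degree at most $\Delta$ and bit size at most $H$ is equivalent to a quantifier-free formula whose polynomials have degree $\Delta^{O(k_1)\cdots O(k_j)}$ and bit size $H\Delta^{O(k_0)O(k_1)\cdots O(k_j)}$. Hence $\eta^*$ is a root of a nonzero integer polynomial of bit size $\Delta^{O(\ell^4)}\log B$. By Cauchy's bound on roots, some $\eta\ge B^{-\Delta^{O(\ell^4)}}$ is admissible.

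Take $L$ and $\rho$ for this $\eta$ and for $\zeta=\zeta^0$. Since $L$ has $\ell-1$ rows, $X\cap\{L(\zeta'-\zeta^0)=0\}$ contains an irreducible algebraic curve through $\zeta^0$. The function $\hat g_0$ has finitely many zeros on this curve. Choose $\rho'\in[\rho,\rho+\eta]$ so that none of them is at distance $\rho'$ from $\zeta^0$. Away from these zeros, \eqref{eq:reduce} gives $|f/\hat g_0|\le CC'\max(1,|\omega|)$ over $U$. So $f/\hat g_0$ extends holomorphically to the part of the normalized curve that lies over $U$. The maximum principle on the compact set $|\zeta'-\zeta^0|\le\rho'$ and \eqref{eq:shell} give
\begin{align*}
|f(p^0)|\le\eta^{-1}\sup_U|f|\;|\hat g_0(p^0)|.
\end{align*}
The second inequality in \eqref{eq:reduce} completes the proof.
\end{proof}

We next describe outputs in a way that survives rescaling and limits. Let $\gamma=(\gamma_w)$ be any family of complex numbers indexed by words. Let $a(t)=\sum_ja_jt^j$ be a formal power series over a field containing $\CC$, and put $e_0=1$, $e_1=a$. Define the formal iterated integrals and outputs
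\begin{align*}
E_{i_1\cdots i_j}(t',t):=\int_{t'\le t_1\le\dots\le t_j\le t}e_{i_1}(t_1)\cdots e_{i_j}(t_j)\,dt_1\cdots dt_j,\qquad y_w(t):=\sum_v\gamma_{vw}E_v(0,t),
\end{align*}
with $E_\emptyset=1$. The sum makes sense because $E_v$ has order at least $|v|$. We have
\begin{align}\label{eq:shift}
y_w(0)=\gamma_w,\qquad \dot y_w=y_{0w}+a\,y_{1w}.
\end{align}
The $k$-jet of $y_\emptyset$ is linear in $(\gamma_w)_{|w|\le k}$ and polynomial in $a_0,\dots,a_{k-1}$. When $\gamma=\gamma(p):=(\gamma_w(p))_w$, the Chen--Fliess expansion \citep{Fliess81} says that $y_w(t)=\gamma_w(p(t))$, where $p(t)$ is the formal solution of \eqref{eq:sys} starting at $p$. In particular, $y_\emptyset$ is then the Taylor series of the output.

A \textit{limit series} is a coefficientwise limit of $\gamma(p^j)/G_\nu(p^j)$, where $(p^j)$ is a bounded sequence with $G_\nu(p^j)>0$. By Lemma~\ref{lm:words} and a diagonal argument, every such sequence has a subsequence along which the limit exists. Every limit series satisfies $\max_{|w|\le\nu}|\gamma_w|=1$.

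\begin{lemma}\label{lm:excite}
Let $\gamma$ be a limit series, $m\ge1$, and $k=m\nu$. Let $W\subset\CC^k$ be the algebraic set of all $(a_0,\dots,a_{k-1})$ for which $J^k_0y_\emptyset=0$. Then the projection of $W$ to the first $m$ coordinates has dimension at most $r-1$.
\end{lemma}

\begin{proof}
Differentiating the iterated integrals shows that the derivative of $y_w$ with respect to $a$ in a direction $\phi$ is $\int_0^t\kappa_w(t,t')\phi(t')\,dt'$, where
\begin{align}\label{eq:kernel}
\kappa_w(t,t')=\sum_{v,v'}\gamma_{v1v'w}\,E_v(0,t')E_{v'}(t',t),\qquad \kappa_w(t,t)=y_{1w}(t).
\end{align}
Testing against monomials $\phi$ shows that the kernel is unique. Write $\kappa_w=\sum_{i,j}\kappa_{ij}t^it'^j$. We claim that the matrix $(\kappa_{ij})$ has rank at most $r$. For $\gamma=\gamma(p)$, this is the separability of the first Volterra kernel \citep{Brockett76}. Namely, the variational equation in the $r$ moving coordinates gives
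\begin{align*}
\kappa_w(t,t')=\nabla\gamma_w(p(t))^\top\Phi(t)\,\Phi(t')^{-1}f_1(p(t')),
\end{align*}
where $\Phi$ is the $r\times r$ fundamental matrix. Each $\kappa_{ij}$ is a linear form in finitely many coefficients of $\gamma$, and is polynomial in finitely many coefficients of $a$. So the vanishing of the minors of size $r+1$, identically in $a$, is preserved under scalar multiples and limits of $\gamma$. This proves the claim over any field containing $\CC$.

Suppose that the lemma fails. Then an irreducible component of $W$ has a projection of dimension at least $r$. Let $\KK$ be its function field, and let $a=\sum_{j<k}a_jt^j\in\KK[t]$ be its generic point. Thus $\ord y_\emptyset\ge k+1$, where $\ord$ is the order in $t$. There are indices $j_1<\dots<j_r<m$ such that $a_{j_i}$ is transcendental over $\CC(a_0,\dots,a_{j_i-1})$. Choose a derivation $\partial_i$ of $\KK$ that vanishes on this subfield and has $\partial_ia_{j_i}=1$. Applied to coefficients, it gives
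\begin{align}\label{eq:vary}
\partial_ia=t^{j_i}+O(t^{j_i+1}),\qquad \partial_iy_w(t)=\int_0^t\kappa_w(t,t')\,\partial_ia(t')\,dt',\qquad \ord\partial_iy_w\ge\ord y_w.
\end{align}

We show that, for every word $w$,
\begin{align}\label{eq:drop}
\ord y_{1w}\ge\ord y_w-m.
\end{align}
If $\kappa_w=0$, then $y_{1w}=0$ and this is clear. Otherwise, write the lowest homogeneous part of $\kappa_w$ as $\sum_{l=1}^q\lambda_lt^{L-\beta_l}t'^{\beta_l}$, with $\lambda_l\ne0$ and $\beta_1<\dots<\beta_q$. The submatrix of $(\kappa_{ij})$ with rows $L-\beta_l$ and columns $\beta_l$ is triangular, with diagonal entries $\lambda_l$. Hence $q\le r$. By \eqref{eq:vary}, the coefficient of $t^{L+j_i+1}$ in $\partial_iy_w$ is
\begin{align*}
\sum_{l=1}^q\frac{\lambda_l}{\beta_l+j_i+1}.
\end{align*}
The $r\times q$ Cauchy matrix $(1/(\beta_l+j_i+1))$ has rank $q$, so this coefficient is nonzero for some $i$. Therefore $\ord y_w\le L+m$, while $\ord y_{1w}\ge L$ by \eqref{eq:kernel}. This proves \eqref{eq:drop}.

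By \eqref{eq:shift} and \eqref{eq:drop}, also $\ord y_{0w}\ge\ord y_w-m$. Induction gives $\ord y_w\ge k+1-m|w|\ge1$ for $|w|\le\nu$. Thus $\gamma_w=y_w(0)=0$ for all these words, which is impossible for a limit series.
\end{proof}

The last lemma is specific to the system \eqref{eq:lift}.

\begin{lemma}\label{lm:allinputs}
For all $\sF,\sG\in\cF(M)$, we have $\|\sF-\sG\|_{R,T}\le C_{M,R,T}\,G_\nu(p(\sF,\sG))$.
\end{lemma}

\begin{proof}
Every input bounded by $R$ is an $L^1$ limit of $C^1$ inputs that are bounded by $R$ and vanish at $0$, and by Gr\"onwall's inequality the outputs converge uniformly. So fix such a $C^1$ input $u$ and a time $t^*\in[0,T]$. For complex $p$ within distance $\rho\le e^{-2M^2}/2$ of $p^0=p(\sF,\sG)$, solve
\begin{align*}
\dot X=\sigma(\theta),\qquad \theta=\artanh s+AX+bu,\qquad X(0)=0,
\end{align*}
where $A,b,s$ are components of $p$, and define $\tilde X,\tilde\theta$ in the same way. Put $f(p)=y+c^\top X(t^*)-\tilde c^\top\tilde X(t^*)$. Then $f(p^0)=\sF u(t^*)-\sG u(t^*)$.

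Let $X^0,\theta^0$ be the real solution at $p^0$. At that point $1-|s_i|\ge e^{-2M^2}$, and $|X^0|\le\sqrt nT$. Hence
\begin{align*}
|\theta-\theta^0|\le\rho\,\big(2e^{2M^2}+\sqrt nT+R\big)+(M+1)|X-X^0|.
\end{align*}
On the strip $|\mathrm{Im}\,z|\le\pi/4$ we have $|\sigma|\le1$ and $|\sigma'|\le2$. So, as long as $|\theta-\theta^0|\le\pi/4$, Gr\"onwall's inequality gives
\begin{align*}
|\theta-\theta^0|\le\rho\,\big(2e^{2M^2}+\sqrt nT+R\big)e^{2(M+1)T}.
\end{align*}
Choose $\rho$ with $\log(1/\rho)=O(M^2+MT+\log nR)$ so that the right-hand side is less than $\pi/4$. The solutions then exist on $[0,T]$, and $f$ is holomorphic on the ball, with $|f|\le2M^2+1+2(M+1)\sqrt nT$.

The weights, together with $\sigma(\theta)$, $\sigma(\tilde\theta)$, and $y+c^\top X-\tilde c^\top\tilde X$, form the solution $p(t)$ of \eqref{eq:lift} that starts at $p$. It is bounded uniformly over the ball. Let $g=(\gamma_w)_{|w|\le j}$, where $j$ is so large that these polynomials generate the ideal of all the $\gamma_w$. Then $D_ig=H_ig$ for some polynomial matrices $H_i$, so $g(p(t))$ solves a linear differential equation with bounded coefficients. By Gr\"onwall's inequality and Lemma~\ref{lm:words},
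\begin{align}\label{eq:propagate}
G_j(p(t))\le C\,G_\nu(p),\qquad 0\le t\le T,
\end{align}
with $C$ depending on $u,j,n,M,T$. In particular, $|f|\le CG_\nu$ on the ball.

Now apply Lemma~\ref{lm:schwarz}, whose conclusion does not involve $C$. The polynomials $\gamma_w$ with $|w|\le\nu$ have degree at most $\Delta=3\nu+1$ and integer coefficients of modulus at most $(n\nu)^{O(\nu)}$. So we may take $\log B=O(\nu\log\nu+M^2+MT+\log R)$. Since $\Delta^{O(\ell^4)}=2^{O(n^{10}\log2n)}$, the lemma follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:pf_main}

Let $\Gamma$ be the closure of the set of pairs $\big(p,[\gamma_w(p)]_{|w|\le k}\big)$ with $G_\nu(p)>0$, in the product of $\CC^\ell$ with a projective space. The Zariski and Euclidean closures agree, and $\Gamma$ is a variety of dimension $\ell$. The projective component of each point of $\Gamma$ is represented by the truncation of a limit series.

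In $\Gamma\times(\CC^k)^N$, consider the algebraic set on which $J^k_0y_\emptyset=0$ for each of the $N$ controls. Project it to $\Gamma\times(\CC^m)^N$ by keeping the first $m$ coefficients of each control. The image is constructible, and by Lemma~\ref{lm:excite} each of its fibers over $\Gamma$ has dimension at most $N(r-1)=2nN$. Its further projection to $\CC^{Nm}$ therefore has dimension at most $\ell+2nN$, which is less than $Nm$ by \eqref{eq:count}. Let $Z$ be the set of real points of the Zariski closure of this projection, written in the coordinates $u^{(j+1)}(0)=j!\,a_j$. It is a proper algebraic subset of $\R^{Nm}$.

Suppose that the probing inputs avoid $Z$. Let $y^i(p)$ be the formal output of \eqref{eq:lift} with initial point $p$ and control $\dot u^i$, and let $B=\lceil5nM^2\rceil$. We claim that, for some $K$,
\begin{align}\label{eq:K}
G_\nu(p)\le K\Big(\sum_{i=1}^N|J^k_0y^i(p)|^2\Big)^{1/2}\qquad\text{for all real $p$ with }|p|\le B.
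\end{align}
If not, there is a convergent sequence of points along which the ratio of the square root to $G_\nu$ tends to zero. A subsequence gives a limit series whose output $k$-jets vanish for all $N$ controls. This puts the probing inputs in $Z$, a contradiction. At $p=p(\sF,\sG)$ the square root equals $d_k(\sF,\sG)$, so \eqref{eq:K} and Lemma~\ref{lm:allinputs} give \eqref{eq:main}.

\paragraph{Random probing inputs.} Let $\alpha\in[0,1]^{Nm}$ list the coefficients of the probing inputs. Their derivatives at $0$ are integer linear forms in $\alpha$, and the derivatives of orders $1,\dots,m$ determine $\alpha$. For \eqref{eq:trig} this holds because $\dot u$ solves a fixed linear differential equation of order $m$. So the probing inputs avoid $Z$ almost surely, and by \eqref{eq:K} the number
\begin{align*}
\chi(\alpha):=\inf\Bigg\{\frac{\sum_{i\le N}\sum_{j\le k}\big(y^i(p)^{(j)}(0)\big)^2}{\sum_{|w|\le\nu}\gamma_w(p)^2}\ :\ p\in\R^\ell,\ |p|\le B,\ G_\nu(p)>0\Bigg\}
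\end{align*}
is almost surely positive. We may take $K=k!\,\chi(\alpha)^{-1/2}$.

The set $\{(\alpha,\eta):\eta>\chi(\alpha)\}$ is defined by an existential formula in $p$ with two polynomial inequalities, of degree $O(k)$ and bit size $O(k\log(kN)+\log B)$. By the quantifier elimination theorem cited above, which also bounds the number of resulting polynomials, it is defined by sign conditions on at most $\Lambda$ nonzero polynomials $P\in\Z[\alpha,\eta]$ of degree at most $\Lambda$ and bit size at most $\Lambda\log B$, where $\Lambda=2^{(mN)^{O(1)}}$. For each $P$, let $Q_P\in\Z[\alpha]$ be its lowest nonzero coefficient as a polynomial in $\eta$. Almost surely no $Q_P$ vanishes at $\alpha$. The number $\chi(\alpha)$ must be a root of some $P(\alpha,\cdot)$, since otherwise all the signs would be constant near it. As it is positive,
\begin{align}\label{eq:root}
\chi(\alpha)\ge\min_P\frac{|Q_P(\alpha)|}{\|P\|_1},
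\end{align}
where $\|P\|_1$ is the sum of the moduli of the coefficients of $P$.

A nonzero integer polynomial of degree at most $\Lambda$ in $q$ independent uniform variables on $[0,1]$ has modulus at least $(\delta'/(2q\Lambda))^{q\Lambda}$ with probability at least $1-\delta'$. To see this, factor it in the last variable, which is at distance at least $\delta'/(2q\Lambda)$ from all the roots with probability at least $1-\delta'/q$, and repeat the argument for the leading coefficient. Apply this to each $Q_P$, with $q=Nm$ and $\delta'=\delta/\Lambda$. A union bound and \eqref{eq:root} prove (a).

\paragraph{Output samples.} Let $y=\sF u^i-\sG u^i$, restricted to a fixed compact interval starting at $0$. For $j\le k+1$, the derivative $y^{(j)}(t)$ is a linear combination of the $\gamma_w(p(t))$ with $|w|\le j$, and the coefficients are polynomials in the derivatives of $u^i$. By \eqref{eq:propagate} and \eqref{eq:K}, all these derivatives are bounded by $C\,d_k(\sF,\sG)$, with $C$ independent of $\sF,\sG\in\cF(M)$. The divided difference $y[t_0,\dots,t_j]$ equals $y^{(j)}(t)/j!$ for some $t\in[0,\tau]$, so it differs from $y^{(j)}(0)/j!$ by at most $C\tau\,d_k(\sF,\sG)$. Part (b) follows once $C\tau\sqrt{N(k+1)}\le1/2$.

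\subsection{Proof of Theorem~\ref{thm:learn}}

For any $\sG\in\cF(M)$ we have $d_k(\hat\sF,\sG)\le\mathcal E(\hat\sF)+\mathcal E(\sG)\le2\mathcal E(\sG)$. Part (a) follows from \eqref{eq:main} and the triangle inequality.

For (b), let $g(p)=(\gamma_w(p))_{|w|\le k}$. The output $k$-jet of \eqref{eq:lift} is $\Psi(u)g(p)$, where the matrix $\Psi(u)$ is polynomial in $J^k_0u$, and hence bounded under $\mu$. Let $\Sigma=\mathbf E_\mu[\Psi(u)^\top\Psi(u)]$. There is $\lambda>0$ such that
\begin{align*}
g(p)^\top\Sigma\,g(p)\ge\lambda|g(p)|^2\qquad\text{for all real $p$ with }|p|\le5nM^2.
\end{align*}
Otherwise, by Lemma~\ref{lm:words}, some limit series would have zero output $k$-jet for $\mu$-almost every input. Lemma~\ref{lm:excite} with $m=r=2n+1$ would then confine $(u'(0),\dots,u^{(2n+1)}(0))$ to a set of Lebesgue measure zero.

Put $\Psi_i=\Psi(u^i)$, and apply Hoeffding's inequality to each entry of the two averages below. There is $C=C(n,M,\mu)$ such that, for $N\ge C\log(2/\delta)$, with probability at least $1-\delta$,
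\begin{align*}
\Big\|\frac1N\sum_{i=1}^N\Psi_i^\top\Psi_i-\Sigma\Big\|\le\frac\lambda2,\qquad \Big|\frac1N\sum_{i=1}^N\Psi_i^\top\eps^i\Big|\le C\varsigma\sqrt{\frac{\log(2/\delta)}{N}}.
\end{align*}
Let $\hat g=g(p(\hat\sF,\sF))$. On this event, the inequality $\mathcal E(\hat\sF)^2\le\mathcal E(\sF)^2$ gives
\begin{align*}
\frac\lambda2|\hat g|^2\le\frac1N\sum_{i=1}^N|\Psi_i\hat g|^2\le\frac2N\sum_{i=1}^N(\eps^i)^\top\Psi_i\hat g\le2C\varsigma\sqrt{\frac{\log(2/\delta)}{N}}\,|\hat g|.
\end{align*}
Since $G_\nu(p(\hat\sF,\sF))\le|\hat g|$, Lemma~\ref{lm:allinputs} completes the proof.

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:pf_lower}

We take $\sG=0$. Unused neurons have zero weights, and initial states are zero unless stated otherwise.

\paragraph{The order and the constant.} We use a chain of cubings, modeled on the iterated powers that give the usual lower bounds for multiplicity estimates. Let $b=0$ and $\lambda=M/2$. Start with one neuron $\dot z_0=\sigma(\lambda z_0)$, $z_0(0)=\eta\in(0,1]$. For $1\le i\le q$, add two neurons
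\begin{align*}
\dot x_{i,1}=\sigma(z_{i-1}),\qquad \dot x_{i,2}=\sigma(2z_{i-1}),\qquad z_i:=2x_{i,1}-x_{i,2}.
\end{align*}
The output is $z_q$. The nonzero blocks of $A$ occupy disjoint rows and disjoint columns, and have norm $5$ or at most $\sqrt{\lambda^2+5}$. So the net is in $\cF(M)$. We have $\dot z_i=\psi(z_{i-1})$, where
\begin{align*}
\psi(z)=2\sigma(z)-\sigma(2z)=\frac{2\sigma(z)^3}{1+\sigma(z)^2}.
\end{align*}
Thus $\ord z_0=0$ and $\ord z_i=3\ord z_{i-1}+1$. For every input, the output is nonzero and has order $(3^q-1)/2$. This gives the bound on $k$.

The rescaled variables $\eta^{-3^i}z_i$ solve a system that is smooth in $\eta$ at $\eta=0$. So, as $\eta\to0$, they converge on $[0,T]$ with all derivatives to
\begin{align*}
\varphi_0(t)=e^{\lambda t},\qquad \varphi_i(t)=2\int_0^t\varphi_{i-1}(t')^3\,dt'.
\end{align*}
These functions are entire with nonnegative Taylor coefficients, so $|J^k_0\varphi_q|\le\varphi_q(1)$ for every $k$. The functions $\bar\varphi_i(t)=e^{-3^i\lambda t}\varphi_i(t)$ satisfy
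\begin{align*}
\bar\varphi_i(t)=2\int_0^te^{-3^i\lambda t'}\bar\varphi_{i-1}(t-t')^3\,dt',
\end{align*}
so by induction they are nondecreasing. Hence $C\ge\varphi_q(T)/\varphi_q(1)\ge e^{3^q\lambda(T-1)}$.

\paragraph{The degree of the probing inputs.} Suppose that $n\ge7m+1$. We build a net that nearly annihilates the inputs $t,\dots,t^m$. Start with one neuron $\dot z_0=\sigma(\eta u)$. For $1\le i\le m$, stage $i$ has its own seven neurons:
\begin{gather*}
\dot x_1=0,\quad x_1(0)=\artanh\eps,\qquad \dot x_2=\sigma(x_1),\qquad \dot x_3=\sigma(x_2),\qquad \dot x_4=\sigma(x_2+z_{i-1}),\\
\dot x_5=\sigma(z_{i-1}),\qquad \dot x_6=\sigma(x_5),\qquad \dot x_7=\sigma(x_6),\qquad z_i:=x_3+x_5-x_4-4i(4i-1)\eps^2x_7.
\end{gather*}
The output is $z_m$. For small $\eps$, the absolute row sums of $A$ are at most $5$ and the absolute column sums are at most $3$. So the net is in $\cF(M)$ when $\eps$ and $\eta$ are small.

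We have $x_2=\eps t$, and all the $z_i$ vanish when $\eta=0$. To first order in $\eta$,
\begin{align*}
\dot z_i=\sigma(\eps t)^2z_{i-1}-4i(4i-1)\eps^2\int_0^t(t-t')z_{i-1}(t')\,dt'.
\end{align*}
Let first $\eta\to0$ and then $\eps\to0$. For smooth $u$, the rescaled output $\eta^{-1}\eps^{-2m}z_m$ converges with all derivatives to $L_m\cdots L_1\int_0^tu$, where the linear operator $L_i$ acts on monomials by
\begin{align*}
L_it^\beta=\Big(1-\frac{4i(4i-1)}{(\beta+1)(\beta+2)}\Big)\frac{t^{\beta+3}}{\beta+3}.
\end{align*}
For $u=t^j$, the exponent entering stage $i$ is $\beta=j+3i-2$, so the factor in parentheses vanishes exactly when $j=i$. The limit is therefore zero for every probing input, and nonzero on $[0,1]$ for a test input equal to $t^{m+1}$ there. Hence $d_k(\sF,0)/\|\sF\|_{R,T}$ can be made arbitrarily small, contrary to the hypothesis. So $n\le7m$.

\end{document}
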